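\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\pa}{par}

\title{\LARGE\bfseries Sample Compression Is Not Linear\\ in the Empirical VC Dimension}
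\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cH\subseteq\{-1,+1\}^{\cX}$, and consider the realizable samples on which $\cH$ has VC dimension at most $d$. We construct classes for which every compression scheme for these samples must keep $\Omega(d(\log d)^{1/4})$ examples. The reconstructor is arbitrary and may receive any prescribed finite amount of side information. Thus the data-dependent form of the sample compression conjecture is false. It follows that the original conjecture, which remains open, cannot be proved with a reconstructor that inspects the class only at the kept examples and the test point. Boosting and the scheme of Moran and Yehudayoff have this form. We also show that a reconstructor of this form attains size $O(d^2\log^2 d)$, the best bound known for VC classes.
\end{abstract}

\section{Introduction}

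A sample compression scheme \cite{LW86} explains a labeled sample by a few of its own examples. Formally, a \emph{reconstructor} maps a sequence of at most $k$ labeled examples, together with a message from a finite set $Q$, to a total concept $\cX\to\{-1,+1\}$. It \emph{compresses} a sample $S$ if some sequence of examples from $S$ and some message yield a concept that labels all of $S$ correctly. Its size is $k+\log_2|Q|$.

The sample compression conjecture \cite{FW95} asserts that size $O(d)$ suffices for the realizable samples of every class of VC dimension $d$. Boosting \cite{Fre95} keeps $O(d\log|S|)$ examples. Moran and Yehudayoff \cite{MY16} obtained size $2^{O(d)}$, independent of $|S|$, and very recently \cite{CGJ26} reduced this to
\[
    O(d^2\log^2 d).
\]
Superlinear lower bounds are known when the scheme must be stable \cite{HS26} or proper \cite{Pro26}, and when there are infinitely many labels \cite{Pab24}.

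\emph{Partial concept classes} \cite{AHHM21} express assumptions on the data by allowing a concept to take the undefined value $\star$. Their agnostic sample complexity is $\Theta((d+\log(1/\delta))/\eps^2)$, exactly as for total classes \cite{Zou26}. Compression behaves differently: some partial classes of VC dimension one have no scheme of bounded size \cite{AHHM21}.

We study a classical data-dependent assumption that lies between the total and the partial setting. The \emph{empirical VC dimension} of a total class $\cH$ on a sample $S$ is the VC dimension of the restriction $\cH|_S$ of $\cH$ to the points of $S$, see \cite{SBWA98}. Let
\[
    \cS_d(\cH)=\{S: S\text{ is a finite sample realizable by }\cH\text{ and }\VC(\cH|_S)\leq d\}.
\]
Reading each of these samples as a concept that equals $\star$ elsewhere gives a partial class of VC dimension at most $d$. On each of them, $\cH$ looks like an ordinary class of VC dimension at most $d$. If $\VC(\cH)\leq d$, then $\cS_d(\cH)$ contains every realizable sample.

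The analyses of \cite{Fre95,MY16} use only the class $\cH|_S$, so their bounds hold for $\cS_d(\cH)$, whatever the VC dimension of $\cH$. A proof of the conjecture along the same lines would compress $\cS_d(\cH)$ to size $O(d)$. We call this statement the \emph{data-dependent form} of the conjecture.

\subsection{Main Results}
We show that the data-dependent form is false.

\begin{theorem}[Informal Theorem~\ref{thm:lower}]
For every large $d$ and every finite message set, there is a finite class $\cH$ such that compressing $\cS_d(\cH)$ requires $\Omega(d(\log d)^{1/4})$ examples.
\end{theorem}

Our class has large VC dimension on its whole domain, so this theorem does not refute the original conjecture. It does rule out a broad family of schemes for it. View a finite class as a matrix whose rows are concepts, possibly repeated, and whose columns are points.

\begin{definition}[Local reconstructor]
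A reconstructor defined for all such matrices is \emph{local} if its prediction at $x$ depends on the matrix only through the columns of the kept examples and the column of $x$.
\end{definition}

A local reconstructor may enumerate all labelings of the kept examples and the test point, run empirical risk minimization on each with ties broken by row number, compute posteriors over the rows, and combine the answers in any way.

\begin{corollary}[Informal Corollary~\ref{cor:local}]
Every local reconstructor needs $\Omega(d(\log d)^{1/4})$ examples on some class of VC dimension at most $d$.
\end{corollary}

The hard samples are obtained by permuting the rows of one matrix. Whichever $k$ examples are kept, some permutation fixes their columns and turns the sample into one that contradicts it. The main challenge is to make the matrix finite while keeping its VC dimension far below $k$. We generate its rows by a process that raises real-valued scores slowly and provably stops. These scores depend on about $k$ parameters, which is too many to threshold directly. A rounding lemma removes this obstacle: after a small random perturbation, the scores have pseudo-dimension $o(k)$.

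Finally, we show that local reconstructors are as strong as the best known general schemes.

\begin{theorem}[Informal Theorem~\ref{thm:upper}]
A local reconstructor of size $O(d^2\log^2 d)$ compresses $\cS_d(\cH)$ for every $\cH$.
\end{theorem}

When $\VC(\cH)\leq d$, this bound is due to \cite{CGJ26}, and we claim no improvement on it. We include a proof to show that it holds in the setting of our lower bound.

\section{Reducing the lower bound to shift systems}
\label{sec:reduction}

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ such that, for every sufficiently large $d$ and every finite set $Q$, there is a finite class $\cH$ on a finite domain with the following property. No reconstructor that receives at most $c\,d(\log d)^{1/4}$ examples and a message from $Q$ compresses all samples in $\cS_d(\cH)$.
\end{theorem}

We first isolate the object behind the construction. Identify $\Z_L$ with $\{0,\ldots,L-1\}$ when comparing its elements, and let $\bot$ be an extra symbol with $\bot+u=\bot$.

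\begin{definition}[Shift system]
Let $\cC$ be a finite set of \emph{coordinates}. A \emph{shift system} of order $k$ and modulus $L$ consists of a finite set $\Omega$ of \emph{states}, a label $\omega(p)\in\Z_L\cup\{\bot\}$ for all $\omega\in\Omega$ and $p\in\cC$, a state $\omega_0$ whose labels are all $0$, and permutations $(\sigma_p)_{p\in\cC}$ of $\Omega$, such that
\begin{enumerate}
    \item[(a)] $(\sigma_p\omega)(p)=\omega(p)+1$ for all $p$ and $\omega$;
    \item[(b)] for all $p_1,\ldots,p_k\in\cC$, there is $p\in\cC$ with $(\sigma_p\omega)(p_i)=\omega(p_i)$ for all $i$ and $\omega$.
\end{enumerate}
Given offsets $u\in\Z_L^{\cC}$, each state $\omega$ defines a concept on $\cC\times\{1,\ldots,L-1\}$, which equals $+1$ at $(p,i)$ exactly when $\omega(p)\neq\bot$ and $(\omega(p)+u_p\bmod L)\geq i$. The \emph{dimension} of the system is the maximum over $u$ of the VC dimension of these concepts.
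\end{definition}

For a large power of four $k$, let $R=R(k)$ be the largest power of two with $R^4\leq\log_2k$. The following proposition is proved in Section~\ref{sec:construction}.

\begin{proposition}
\label{prop:system}
For every sufficiently large power of four $k$, there is a finite set $\cC$ such that, for every $L\geq2$, there is a shift system on $\cC$ of order $k$, modulus $L$, and dimension less than $500k/R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest power of four with $500k/R(k)\leq d$. Then $k>dR(4k)/2000$, so $k\geq c\,d(\log d)^{1/4}$. Since $\cC$ does not depend on $L$, we can choose a power of two $L$ with
\begin{equation}
\label{eq:L}
    L>(|\cC|\log_2L+1)^k\,|Q|.
\end{equation}
Take the shift system of Proposition~\ref{prop:system}.

\paragraph{The class.}
The domain consists of all triples $(p,F,i)$ with $p\in\cC$, $F:\Omega\to\Z_L\cup\{\bot\}$, and $1\leq i<L$. Let $\cH=\{h_\omega:\omega\in\Omega\}$, where $h_\omega(p,F,i)=+1$ exactly when $F(\omega)\neq\bot$ and $F(\omega)\geq i$.

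\paragraph{The samples.}
Fix one representative of each family $\{F+u:u\in\Z_L\}$. For a permutation $\alpha$ of $\Omega$ and a coordinate $p$, let $F_{\alpha,p}$ be the representative for the function $\omega\mapsto(\alpha\omega)(p)$. This function is not identically $\bot$, so there is a unique $u_{\alpha,p}\in\Z_L$ with
\[
    F_{\alpha,p}(\omega)=(\alpha\omega)(p)+u_{\alpha,p}\qquad\text{for all }\omega\in\Omega.
\]
Binary search for $u_{\alpha,p}$ asks $\log_2L$ questions of the form ``$u_{\alpha,p}\geq i$?''. Let $S_\alpha$ list, for every $p$ and each of these questions in order, the point $(p,F_{\alpha,p},i)$ labeled by the answer. This sample is realized by $h_{\alpha^{-1}\omega_0}$. Moreover, $\cH|_{S_\alpha}$ is a restriction of the class defined by the offsets $(u_{\alpha,p})_p$. Hence $S_\alpha\in\cS_d(\cH)$.

\paragraph{Counting.}
Fix a reconstructor. A \emph{description} consists of a sequence of at most $k$ positions in the list and a message. By \eqref{eq:L}, there are fewer than $L$ descriptions. Fix one, and let $A$ be the set of all $\alpha$ such that this description compresses $S_\alpha$. Its positions involve at most $k$ coordinates. Let $p$ be given by property (b) for these coordinates.

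Let $\alpha'=\sigma_p^j\alpha$ with $0<j<L$. By (b), the samples $S_\alpha$ and $S_{\alpha'}$ have the same labeled examples at the chosen positions. By (a), we have $F_{\alpha',p}=F_{\alpha,p}$ and $u_{\alpha',p}=u_{\alpha,p}-j$. At the first question where the two binary searches for coordinate $p$ diverge, the two samples give the same point opposite labels. Thus $\alpha$ and $\alpha'$ cannot both lie in $A$.

It follows that $A,\sigma_pA,\ldots,\sigma_p^{L-1}A$ are disjoint. Each description therefore compresses at most a $1/L$ fraction of the samples $S_\alpha$, and some $S_\alpha$ is not compressed.
\end{proof}

\begin{corollary}
\label{cor:local}
Let $d$ be sufficiently large. Suppose that a local reconstructor, receiving at most $k$ examples and a message from a fixed finite set $Q$, compresses every realizable sample of every finite matrix of VC dimension at most $d$. Then $k>c\,d(\log d)^{1/4}$.
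\end{corollary}

\begin{proof}
Let $\cH$ be the class of Theorem~\ref{thm:lower}, and let $S\in\cS_d(\cH)$. Deleting all columns outside $S$ leaves a matrix of VC dimension at most $d$, on which the reconstructor compresses $S$. By locality, restoring the deleted columns does not change its predictions on $S$. So it compresses all of $\cS_d(\cH)$ on the matrix of $\cH$.
\end{proof}

\section{Constructing a shift system of small dimension}
\label{sec:construction}

Property (a) forces a state with $\omega(p)\neq\bot$ to have $L-1$ partners, which agree with it on the coordinates that $\sigma_p$ must preserve. The partners need partners of their own, so we grow the states as a tree. For the tree to be finite, labels must eventually be replaced by $\bot$. Replacing all unprotected labels at once would let the states spell out arbitrary sets of $k$ coordinates, and the dimension would be at least $k$.

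We therefore place each coordinate at a node of a directed graph, and switch it to $\bot$ when a slowly increasing score at that node passes a random threshold. Protected nodes keep their old values and lag behind the score. A small lag changes few labels. A node that lags repeatedly gains weight, which raises the score of its children and brings the process closer to its end.

Throughout this section and Appendix~\ref{app:lower}, $k$ is a sufficiently large power of four, and
\[
    b=\frac{k}{R^2},\quad a=\frac1{R^3},\quad \lambda=\frac ab=\frac1{Rk},\quad
    N=R^{6R^2},\quad K=8R^2N,\quad \tau=\frac1{2RN}.
\]
Since $\log_2k\geq R^4$, each of $R$, $N$, $K$ and $1/\tau$ is $k^{o(1)}$. The lemmas of this section are proved in Appendix~\ref{app:lower}.

\subsection{Nodes, loads and phases}
We need a directed graph without short cycles in which every $k$ nodes have a common child. Such graphs were constructed in \cite{AHL15}. Our version also describes the parents of each node by $k$ identifiers.

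\begin{lemma}
\label{lem:graph}
There is a finite set $V$ of nodes, each node $z$ having an identifier $\id(z)$ and a set $\pa(z)$ of at most $k$ identifiers, with the following properties. Write $x\prec z$ if $\id(x)\in\pa(z)$, and let $U\subseteq V$ be any set of at most $k$ nodes.
\begin{enumerate}
    \item[(i)] There is a node $y(U)\notin U$ with $x\prec y(U)$ for all $x\in U$.
    \item[(ii)] No nodes satisfy $x\prec z\prec x$.
    \item[(iii)] There is $Z\subseteq U$ with $|Z|\leq k^{0.6}$ and an ordering of $U\setminus Z$ in which $x$ precedes $z$ whenever $x\prec z$.
    \item[(iv)] $\log\log|V|=O(\sqrt k\log k)$.
\end{enumerate}
\end{lemma}

Identifiers will be hashed into $Kk$ buckets. Let $\cP$ be the family of subsets of $[Kk]$ of size at most $k$. A \emph{load} is a vector $w\in(\lambda\Z_{\geq0})^{Kk}$ with at most $k$ nonzero entries and sum at most $3$. We view it as the function $w(P)=\sum_{i\in P}w_i$ on $\cP$, and write $\cW$ for the set of loads. Since $|\cP|\leq(eK)^k$ and $|\cW|\leq|\cP|\binom{3Rk+k}{k}$,
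\begin{equation}
\label{eq:count}
    \log|\cP|+\log|\cW|=O(kR^2\log R)=o\Big(\frac kR\log k\Big).
\end{equation}
The next lemma is Maurey's sampling argument \cite{Pis81}.

\begin{lemma}
\label{lem:sampling}
For every $\eta\in(0,1)$, there is a family $\cM_\eta$ of at most $\exp(O(\eta^{-2}\log^2k))$ nonnegative functions on $\cP$ such that, for every load $w$ and every $k$ sets in $\cP$, some member of $\cM_\eta$ is within $\eta$ of $w$ on these sets.
\end{lemma}

Let $\Theta$ be the set of functions $ia+\sum_{j=1}^t(\psi_j+\tau)$ with integers $0\leq i,t\leq N$ and $\psi_j\in\cM_\tau$. We call them \emph{backgrounds}. Note that $\log|\Theta|=k^{o(1)}$.

Recall that the \emph{pseudo-dimension} of a family of real functions is the largest $n$ for which there are $n$ points and $n$ thresholds such that the family realizes all $2^n$ patterns of exceeding or not exceeding the thresholds. The following lemma is where we gain over the parameter count of a load.

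\begin{lemma}[Rounding]
\label{lem:rounding}
There are functions $\xi_w:\cP\to[0,1/R]$, one for each $w\in\cW$, such that $\{w+\xi_w:w\in\cW\}$ has pseudo-dimension less than $k/R$.
\end{lemma}

A \emph{phase} $g=(\beta,\varphi)$ consists of a map $\beta$ from identifiers to $[Kk]$ and thresholds $\varphi:V\to[0,1)$. Given a phase, write $P(z)=\beta(\pa(z))\in\cP$. A pair $(x,z)$ is \emph{false} if $x\not\prec z$ but $\beta(\id(x))\in P(z)$. The phase is \emph{typical} for $U\subseteq V$ if
\begin{enumerate}
    \item[(T1)] at most $k^2/(RN)$ pairs in $U\times U$ are false; and
    \item[(T2)] for all $\theta\in\Theta$ and $w\in\cW$, at most $28k/R$ nodes $z\in U$ satisfy $|\varphi(z)-\theta(P(z))-w(P(z))|\leq6/R$.
\end{enumerate}

\begin{lemma}
\label{lem:phases}
There is a list $\cG$ of phases with $\log|\cG|=O(\sqrt k\log k)$ such that, for every $U\subseteq V$ with $|U|\leq k$, at most a $1/(4R)$ fraction of $\cG$ is atypical for $U$.
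\end{lemma}

A \emph{coordinate} is a triple $p=(U_p,g_p,X_p)$, where $U_p\subseteq V$ has size at most $k$, the phase $g_p\in\cG$ is typical for $U_p$, and $X_p\subseteq U_p$ has size at most $k/R$. It is \emph{located} at the node $y_p=y(U_p)$. This defines the set $\cC$, independently of $L$.

\subsection{Real-valued scores}
The root of the tree is the state $\omega_0$, whose labels are all $0$. Every other state records:
\begin{itemize}
    \item a phase $g=(\beta,\varphi)\in\cG$ and a background $\theta$;
    \item a set $U$ of at most $k$ \emph{frozen} nodes, with weights $m(x)\in\lambda\Z_{\geq0}$ for $x\in U$;
    \item marked sets $D_1,\ldots,D_{R^2}\subseteq U$, with the convention $D_0=\emptyset$;
    \item a real \emph{value} $f(z)$ for every node $z$;
    \item a set $X$ of \emph{special} nodes, with a stored label for every coordinate located at one of them.
\end{itemize}
The load $w$ of the state places the weight $m(x)$ in bucket $\beta(\id(x))$ for each $x\in U$. The \emph{score} of a node $z$ is
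\[
    s(z)=\theta(P(z))+w(P(z)),
\]
and its \emph{lag} is $s(z)-f(z)$. The labels of the state are
\[
    \omega(p)=\begin{cases}
        \text{the stored label}, & y_p\in X,\\
        0, & y_p\notin X,\ f(y_p)\leq\varphi(y_p),\text{ and $g$ is typical for }U_p,\\
        \bot, & \text{otherwise.}
    \end{cases}
\]

Suppose that $\omega(p)\neq\bot$ and that $\omega$ is not itself a $p$-child. Then $\omega$ receives $L-1$ new states as its \emph{$p$-children}, one for each $u\in\Z_L\setminus\{0\}$. They are obtained from a copy of $\omega$ as follows. Different vertices of the tree count as different states, even if they record the same data.

\begin{tcolorbox}[breakable,colback=gray!10,colframe=gray!10,boxrule=0pt,arc=0pt]
If $\omega$ is the root, first set $g=g_p$, $\theta=0$, $f=0$, $U=\emptyset$, and $X=X_p$ with all stored labels equal to $0$.

If $g$ is typical for $U_p$ and $s(y_p)<2$, perform an \emph{active step}:
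\begin{enumerate}
    \item \textbf{Retire.} Let $w^-$ be the load of the nodes in $U\setminus U_p$. Choose $\psi\in\cM_\tau$ within $\tau$ of $w^-$ on the sets $P(z)$, $z\in U_p$, and add $\psi+\tau$ to $\theta$. Replace $U$ by $U_p$, giving weight $0$ to the newly frozen nodes. Intersect $X$ and all $D_j$ with $U_p$.
    \item \textbf{Choose a level.} Apply Lemma~\ref{lem:graph}(iii) to $U_p$, and let $A_1$ be the ordered set $U_p\setminus Z$. Starting from $j=1$, while $|D_j\cap A_j|\geq2b$, let $A_{j+1}$ be the shortest suffix of $A_j$ containing exactly $b$ nodes of $D_j$, and increase $j$. The final $j$ is the \emph{level} of the step.
    \item \textbf{Raise.} Add $\lambda$ to the weight of every node in $(D_{j-1}\cup D_j)\cap A_j$. If $j=1$, also add $a$ to $\theta$. Then add all of $A_j$ to $D_j$.
    \item \textbf{Refresh.} For every $z\notin U_p$, set $f(z)=s(z)+\xi_w(P(z))$, using the new score and load.
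\end{enumerate}
Otherwise, perform a \emph{passive step}: replace all stored labels at the nodes of $X\setminus U_p$ by $\bot$.

In both cases, finally add $y_p$ to $X$. Store the label $\omega(p)+u$ for $p$, and the label $\bot$ for every other coordinate located at $y_p$.
\end{tcolorbox}

The construction is well defined. Since $|A_{j+1}|\leq|A_j|-b$, the level is at most $k/b=R^2$. All nodes of $U_p$ are parents of $y_p$, so before an active step,
\begin{equation}
\label{eq:weight}
    \sum_{x\in U\cap U_p}m(x)\leq s(y_p)<2.
\end{equation}
At most $3b$ nodes gain weight in the step. The total weight therefore stays below $2+3a\leq3$, and all loads above belong to $\cW$. The next lemma also shows that $\theta\in\Theta$ in every state.

\begin{lemma}[Termination]
\label{lem:termination}
Every path from the root contains fewer than $N$ active steps, and the tree is finite.
\end{lemma}

\begin{lemma}[Small lag]
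\label{lem:lag}
The lag of a frozen node is at least $-1/R$ and does not decrease while the node remains frozen. In every state other than the root, at most $14k/R$ frozen nodes have lag greater than $6/R$.
\end{lemma}

\subsection{From scores to the dimension bound}

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Let $\Omega$ be the set of states in the tree. A state together with its $p$-children forms a \emph{$p$-line} of $L$ states, on which the label at $p$ takes each value in $\Z_L$ once. Every state with $\omega(p)\neq\bot$ lies on exactly one $p$-line. Let $\sigma_p$ rotate each $p$-line so that the label at $p$ increases by one, and let it fix all other states. This gives property (a).

\paragraph{Property (b).}
Given $p_1,\ldots,p_k$, let $U'=\{y_{p_1},\ldots,y_{p_k}\}$. By Lemma~\ref{lem:phases} and Markov's inequality, some $g\in\cG$ is typical for $U'$ and is atypical for $U_{p_i}$ for at most $k/R$ indices $i$. Let $X'$ consist of the nodes $y_{p_i}$ with these indices, and put $p=(U',g,X')$.

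Creating a $p$-child of a state other than the root changes neither the phase nor the values, special status and stored labels of the nodes in $U'$. Here we use $y_p\notin U'$. So the labels at $p_1,\ldots,p_k$ are unchanged. In a $p$-child of the root, either $y_{p_i}\in X'$, or $f(y_{p_i})=0$ and $g$ is typical for $U_{p_i}$. In both cases the label at $p_i$ is $0$. Thus the labels at $p_1,\ldots,p_k$ are constant on every $p$-line.

\paragraph{Exceptional nodes.}
Fix a state other than the root. The \emph{nominal bit} of a node $z$ records whether
\[
    w(P(z))+\xi_w(P(z))>\varphi(z)-\theta(P(z)).
\]
Call $z$ \emph{exceptional} if $z\in X$, or if its nominal bit differs from the truth value of $f(z)>\varphi(z)$. We claim that at most $q=50k/R$ nodes are exceptional.

The two bits can differ only at a frozen node. If they differ and its lag is at most $6/R$, then $|\varphi(z)-s(z)|\leq6/R$. The set $U$ was chosen in an active step, so the phase is typical for it, and (T2) allows at most $28k/R$ such nodes. By Lemma~\ref{lem:lag}, at most $14k/R$ frozen nodes have larger lag.

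Now classify the nodes of $X$ by their most recent entry into $X$. At most $k/R$ entered when leaving the root, and fewer than $N$ entered in active steps. Suppose that $y_p\notin X$ entered in a passive step. The label at $p$ was not $\bot$, so the phase was typical for $U_p$ and $f(y_p)<1$. As the step was passive, $s(y_p)\geq2$. Hence $y_p$ was frozen and had lag greater than $1$. While it stays in $X$ it stays frozen, so it is among the $14k/R$ nodes already counted. The total is at most $43k/R+N\leq q$.

\paragraph{Counting patterns.}
Fix offsets and $n=10q=500k/R$ points $(p,i)$, and assign each point to the node $y_p$. There are $|\cG||\Theta|\leq2^q$ choices of phase and background. Given them, Lemma~\ref{lem:rounding} and the Sauer--Shelah lemma allow at most $(500e)^{k/R}\leq2^q$ patterns of nominal bits. These choices determine the concept at all points whose nodes are not exceptional.

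On the points assigned to an exceptional node, the concept has one of four forms:
\begin{itemize}
    \item it follows the ordinary rule with the nominal bit reversed;
    \item it is given by the label $0$ at all coordinates of the node;
    \item it is $-1$ on all these points;
    \item it is $+1$ exactly on the points $(p,i')$ with $i'\leq i$, where $(p,i)$ is one of these points.
\end{itemize}
Naming one of the $n$ points and one of the four forms specifies both the node and its pattern. The exceptional nodes thus contribute a factor of at most $\sum_{j\leq q}\binom{4n}{j}\leq(40e)^q\leq2^{7q}$. Including the root, there are at most $1+2^{9q}<2^n$ patterns, so the points are not shattered.
\end{proof}

\section{Local compression with near-quadratic size}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For every $d\geq2$, there is a local reconstructor of size $O(d^2\log^2d)$ that compresses $\cS_d(\cH)$ for every finite class $\cH$. The same construction works for an infinite class once it is well-ordered.
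\end{theorem}

The idea is to find a small set $T$ such that most concepts in a suitable distribution are forced to be correct at any given sample point by their labels on $T$. The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}
\label{lem:isolation}
Let $\cF$ be a class of VC dimension at most $d$ on a finite set $S$, where $d\geq2$, and let $h^*\in\cF$. There are $T\subseteq S$ with $|T|=O(d^2\log^2d)$ and a distribution $\mu$ on $\cF$ such that, for every $x\in S$,
\[
    \Prob_{h\sim\mu}\big[\text{some }h'\in\cF\text{ has }h'|_T=h|_T\text{ and }h'(x)\neq h^*(x)\big]\leq\frac14.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The reconstructor receives a set $T$ of examples followed by examples $z_1,\ldots,z_t$, and the message $|T|$. For each pattern in $\cH|_T$, it selects the first concept of $\cH$ with that pattern. It gives this concept weight $2^{-i}$, where $i$ is its number of mistakes on $z_1,\ldots,z_t$, and outputs the weighted majority vote \cite{LW94}. This rule is local.

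Given $S\in\cS_d(\cH)$, the compressor takes $T$ from Lemma~\ref{lem:isolation}, applied to $\cH|_S$ and the labeling of $S$. While the vote errs on an example of $S$, it appends that example. Each such step multiplies the total weight by at most $3/4$. By averaging over $\mu$, some selected concept errs on at most $t/4$ of the first $t$ appended examples. Therefore
\[
    2^{-t/4}\leq\big|\cH|_T\big|\,(3/4)^t\leq(|T|+1)^d(3/4)^t.
\]
Since $2^{1/4}<4/3$, the process stops after $t=O(d\log d)$ steps, and the vote is then correct on all of $S$.
\end{proof}

\appendix

\section{Proofs for the lower bound}
\label{app:lower}

\subsection{The graph and the phases}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $\ell=\sqrt k$. A node is a rooted tree of depth at most $\ell$, with at most $k$ children per vertex and with vertex colors in $[k^{\ell+2}]$, in which the color of the root occurs nowhere else. Trees are taken up to isomorphism. The identifier $\id(z)$ is $z$ with its vertices of depth $\ell$ deleted, and $\pa(z)$ is the set of subtrees rooted at the children of the root. Then $|V|\leq(k^{\ell+2}+1)^{k^{\ell+1}}$, which gives (iv).

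The nodes of $U$ use fewer than $k^{\ell+2}$ colors. Let $y(U)$ have a root of an unused color, with the trees $\id(x)$, $x\in U$, attached to it. This gives (i).

Suppose that $x_0\prec x_1\prec\cdots\prec x_j$ with $1\leq j\leq\ell$. By induction, the root color of $x_0$ occurs at depth $j$ in $x_j$, so $x_j\neq x_0$. Thus there is no closed directed walk of length at most $\ell$, which gives (ii).

For (iii) we use region growing, as in \cite{Sey95}. Let $\delta=4\ln k/\ell$. Given a part $W\subseteq U$ with at least two nodes, initially $W=U$, pick $v\in W$. The forward and backward balls of radius $\ell/2$ around $v$ inside $W$ share only $v$, so one of them has at most $3|W|/4$ nodes. Let $W_i$ be the ball of radius $i$ in that direction. Since $(1+\delta)^{\ell/2}\geq k$, some $i<\ell/2$ satisfies $|W_{i+1}\setminus W_i|\leq\delta|W_i|$. Put $W_{i+1}\setminus W_i$ into $Z$ and charge $\delta$ to each node of $W_i$. Every remaining cycle of $W$ lies in $W_i$ or in $W\setminus W_{i+1}$, and we recurse on these two parts. Each node is charged at most $\log_{4/3}k$ times. So $|Z|\leq\delta k\log_{4/3}k\leq k^{0.6}$, and $U\setminus Z$ is acyclic.
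\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $t=\lceil5\eta^{-2}\ln(4k)\rceil$. For $w\neq0$, sample $t$ buckets independently with probabilities proportional to $w$, and give each sampled bucket weight $\|w\|_1/t$. By Hoeffding's inequality, the error on a fixed set exceeds $\eta$ with probability at most $2e^{-2t\eta^2/9}<1/k$. So some outcome is accurate on all $k$ sets. Including the zero function, there are at most $(3Rk+1)(Kk)^t$ possible outcomes over all loads.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Fix $U$, and choose all values of $\beta$ and $\varphi$ independently and uniformly. A pair is false with probability at most $1/K$. Since $k^2/(RN)=8Rk^2/K$, Markov's inequality shows that (T1) fails with probability at most $1/(8R)$.

Now condition on $\beta$. If (T2) fails, then by Lemma~\ref{lem:sampling} there are $\theta\in\Theta$ and $\psi\in\cM_{1/R}$ such that more than $28k/R$ nodes of $U$ satisfy $|\varphi(z)-\theta(P(z))-\psi(P(z))|\leq7/R$. For fixed $\theta$ and $\psi$, these events are independent and each has probability at most $14/R$. Hoeffding's inequality and a union bound show that (T2) fails with probability at most $\exp(k^{o(1)}-k/R^2)\leq1/(16R)$.

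A random phase is thus atypical for $U$ with probability at most $3/(16R)$. Draw $\lceil CR^2k\log|V|\rceil$ independent phases, for a large constant $C$. Hoeffding's inequality and a union bound over the at most $(|V|+1)^k$ sets $U$ give the required list. Its size is bounded using Lemma~\ref{lem:graph}(iv).
\end{proof}

\subsection{Rounding the loads}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Let $n=k/R$, $r=n/64$, $\Lambda=k^{0.4}$, $\rho=k^{-0.4}$, and $\Delta=k^{-0.1}$. We will choose unit vectors $v_P\in\mathbb R^{2r}$ and vectors $u_w\in\mathbb R^{2r}$ of norm at most $2$, and set
\[
    \xi_w(P)=\frac1R\big\{\Lambda\langle u_w,v_P\rangle\big\},
\]
where $\{\cdot\}$ is the fractional part. The perturbation has only $2r$ parameters. We show that, on any $n$ points and for almost all loads, it moves the values so far from the thresholds that a coarse approximation of the load determines nearly the whole pattern.

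\paragraph{Step 1: choosing the vectors $v_P$.}
Call a sequence of vectors \emph{spread} if each has distance at least $\Delta$ from the span of its predecessors. We choose the $v_P$ so that, for every sequence of $2r$ distinct sets, the corresponding vectors contain a spread subsequence of length $r$.

Take them independent and uniform on the sphere. The squared length of the projection of $v_P$ on a fixed $r$-dimensional subspace has the $\mathrm{Beta}(r/2,r/2)$ distribution, which is that of the median of $r-1$ uniform variables on $[0,1]$. So $v_P$ is within $\Delta$ of a fixed subspace of dimension at most $r$ with probability at most $(2\Delta)^r$. Scan a fixed sequence of $2r$ vectors, keeping each one that preserves spreadness, until $r$ are kept. Failure requires more than $r$ rejections, and so has probability at most $2^{2r}(2\Delta)^{r^2}$. By \eqref{eq:count}, this is less than $|\cP|^{-2r}$. A union bound gives the required vectors.

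\paragraph{Step 2: choosing the vectors $u_w$.}
A \emph{test} consists of $n$ distinct sets $P_1,\ldots,P_n\in\cP$ and numbers $\zeta_1,\ldots,\zeta_n\in\rho\Z\cap[-1,2]$. A load $w$ is \emph{critical} for the test if $|\xi_w(P_i)-\zeta_i|\leq2\rho$ for at least $2r$ indices $i$. We choose the $u_w$ so that every test has fewer than $k^3$ critical loads.

First let $u\sim\mathcal N(0,I/(2r))$, and fix a spread sequence of $r$ vectors. Conditioned on the earlier inner products, each $\Lambda\langle u,v\rangle$ is Gaussian with standard deviation at least $\Lambda\Delta/\sqrt{2r}\geq k^{-0.2}$. A unimodal density $\phi$ satisfies $\sum_{j\in\Z}\phi(x+j)\leq1+2\max\phi$. So the fractional part lies in a given interval of length $4R\rho$ with conditional probability at most
\[
    4R\rho\,(1+2k^{0.2})\leq k^{-0.15}.
\]
Now let the $u_w$ be independent copies of $u$ conditioned on $\|u\|\leq2$. This conditioning at most doubles probabilities. By Step 1, the indices that make a load critical include those of a spread subsequence of length $r$, and there are at most $2^n$ such subsequences. Hence a load is critical for a fixed test with probability at most
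\[
    2^{n+1}k^{-0.15r}\leq1/|\cW|,
\]
where we used \eqref{eq:count}. The probability that $k^3$ loads are critical is therefore at most $1/(k^3)!$. There are at most $(k|\cP|)^n=\exp(O(k^2\log k))$ tests, so a union bound gives the required vectors.

\paragraph{Step 3: counting patterns.}
Fix $P_1,\ldots,P_n$ and thresholds $t_1,\ldots,t_n$. We may assume that the sets are distinct, since two thresholds at the same set cannot be shattered. Write $v_i=v_{P_i}$.

We group the loads by two approximations. The first is a function $\psi\in\cM_\rho$ within $\rho$ of $w$ on all $P_i$. The second is a vector $\hat u$ with $|\langle u_w-\hat u,v_i\rangle|\leq1/\Lambda$ for all $i$, obtained by the Perceptron argument of \cite{Zha02}. Start from $\hat u=0$, and while the condition fails for some $i$, add $\pm v_i/\Lambda$ with the sign of $\langle u_w-\hat u,v_i\rangle$. Each update decreases $\|u_w-\hat u\|^2$ by at least $1/\Lambda^2$, so there are at most $(2n+1)^{4\Lambda^2}$ possible outcomes. Altogether there are at most $\exp(k^{0.8+o(1)})$ groups.

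Fix a group, and let $\zeta_i$ be a point of $\rho\Z\cap[-1,2]$ nearest to $t_i-\psi(P_i)$. Whenever $|\xi_w(P_i)-\zeta_i|>2\rho$,
\[
    w(P_i)+\xi_w(P_i)>t_i\quad\Longleftrightarrow\quad\xi_w(P_i)>\zeta_i.
\]
Indeed, if $t_i-\psi(P_i)\in[-1,2]$, then $|t_i-w(P_i)-\zeta_i|\leq2\rho$. Otherwise both sides have the same constant truth value, because $\xi_w(P_i)\in[0,1/R]$. Thus, for a load that is not critical, the patterns on the two sides differ in fewer than $2r$ places.

Within the group, $\Lambda\langle u_w,v_i\rangle$ lies in a fixed interval of length $2$. The right-hand condition is therefore determined by comparing this number with at most three integers and three points of $\Z+R\zeta_i$. Linear functions with $2r$ parameters have pseudo-dimension at most $2r$, so the $6n$ comparisons have at most $(6en/(2r))^{2r}=(192e)^{n/32}$ outcomes. There are at most $(en/(2r))^{2r}=(32e)^{n/32}$ choices of the differing places. Since $192\cdot32\cdot e^2<2^{16}$, the total number of patterns is at most
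\[
    \exp(k^{0.8+o(1)})\,(k^3+2^{n/2})<2^n.\qedhere
\]
\end{proof}

\subsection{Verifying termination and the lag bound}

\begin{proof}[Proof of Lemma~\ref{lem:termination}]
Fix a path from the root.

\paragraph{Active steps.}
Each step of level $1$ adds $a$ to the background, which never decreases. An active step requires $s(y_p)<2$, so there are at most $2/a$ steps of level $1$.

Fix $j\geq1$ and a stretch of the path with no active step of level at most $j$. No node joins $D_j$ in this stretch. Each step of level $j+1$ gives weight $\lambda$ to the $b$ nodes of $D_j\cap A_{j+1}$. Split these steps into consecutive groups of $4/a$. In this way a complete group gives total weight $4$ to nodes of $D_j$, and at most $4/b$ to any one of them. Suppose that another step of level $j+1$ follows the group. The nodes that remain in $D_j$ in that step have kept all their weight, and by \eqref{eq:weight} they carry less than $2$. So more than $b/2$ nodes have left $D_j$ since the first step of the group.

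As $|D_j|\leq k$, fewer than $2R^2$ groups are followed by another step. The stretch therefore contains at most $2R^2\cdot4/a=8R^5$ steps of level $j+1$. If $n_j$ counts the active steps of level at most $j$ on the path, then
\[
    n_1\leq2R^3,\qquad n_{j+1}+1\leq(n_j+1)(8R^5+1).
\]
Hence $n_{R^2}<(8R^5+1)^{R^2}\leq N$.

\paragraph{Finiteness.}
Each state has finitely many children, so by K\"onig's lemma it suffices to exclude an infinite path. Such a path eventually has only passive steps. From then on $X$ only grows, so it is eventually constant. After that, the set of coordinates with a stored label other than $\bot$ only shrinks, so it too is eventually constant.

Take two consecutive steps after this point, for coordinates $p$ and $p'$. They are distinct, because a $p$-child has no $p$-children. Both have stored labels other than $\bot$ throughout. The step for $p$ does not erase the label of $p'$, which forces $y_{p'}\in U_p$. Likewise $y_p\in U_{p'}$. Thus $y_{p'}\prec y_p\prec y_{p'}$, contradicting Lemma~\ref{lem:graph}(ii).
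\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Just before a node becomes frozen, its lag lies in $[-1/R,0]$. While it remains frozen its value is fixed, so its lag changes exactly as its score does. Passive steps change no scores.

Consider an active step of level $j$ and a node $z\in U_p$. The step adds total weight at most $3b\lambda=3a$, all of it on $A_j$. The change in $s(z)$ is a sum of the following nonnegative contributions.

\begin{enumerate}
    \item Retiring contributes at most $2\tau$. Over all steps, this is at most $2\tau N=1/R$ for each node.
    \item Each false pair $(x,z)$ contributes at most $\lambda$. By (T1), the sum over all nodes and steps is at most $N\lambda k^2/(RN)=b$.
    \item True parents of $z$, and the increase of the background when $j=1$, contribute at most $4a$. This contribution is zero if $z\notin A_j\cup Z$, since then $j>1$ and $z$ precedes the suffix $A_j$. Three cases remain.
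    \begin{itemize}
        \item If $z\in Z$, the sum over all nodes and steps is at most $4aNk^{0.6}\leq b$.
        \item If $z\in A_j\setminus D_j$, then $z$ joins $D_j$ and stays there while it is frozen. This happens at most once per level, for a total of at most $4aR^2=4/R$ for each node.
        \item If $z\in A_j\cap D_j$, then $m(z)$ increases by $\lambda=a/b$. The total for $z$ is at most $4b\,m(z)$, and the sum over the currently frozen nodes is at most $12b$.
    \end{itemize}
\end{enumerate}
Thus the lag of a frozen node $z$ is at most $5/R+e(z)$, where $e(z)\geq0$ and $\sum_{z\in U}e(z)\leq14b$. At most $14bR=14k/R$ nodes have $e(z)>1/R$.
\end{proof}

\section{Proofs for the upper bound}
\label{app:upper}

\subsection{An entropy increment}
We rank measures by the size of the version space they leave, an idea used for teaching sets in \cite{CCT16}. A theorem on voting lets us do this for many concepts at once.

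\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
Let $n=\lceil Cd\log d\rceil$ for a large constant $C$, and let $\eps=1/(8n)$ and $M=160$. After round $i\leq n$, we maintain a set $T$ and a distribution $\mu$ on $\cF$ such that, for $h\sim\mu$,
\[
    |T|\leq2Mi/\eps,\qquad \max_{x\in S}\Prob[h(x)\neq h^*(x)]\leq i\eps,\qquad H(h|_T)\geq i/32,
\]
where $H$ denotes entropy in bits. Initially $T=\emptyset$ and $\mu$ is concentrated on $h^*$. For a measure $\nu$ on $S$, let
\[
    B_\nu(h)=\big\{h'\in\cF:h'|_T=h|_T,\ \nu(\{h'\neq h\})\leq\eps\big\}.
\]
If $\delta_x$ is the unit mass at $x$, then $B_{\nu+\delta_x}(h)$ consists of the members of $B_\nu(h)$ that agree with $h$ at $x$.

\textbf{Case 1.} Some probability measure $\nu$ satisfies $\Prob[B_{\nu+\delta_x}(h)\neq B_\nu(h)]\leq1/8$ for every $x$. The disagreement sets of pairs in $\cF$ have VC dimension $O(d)$. Add to $T$ an $\eps$-net for them under $\nu$, using Lemma~\ref{lem:net}. Every concept that agrees with $h$ on the enlarged set lies in $B_\nu(h)$. The probability in Lemma~\ref{lem:isolation} is therefore at most $1/8+n\eps=1/4$. The enlarged set has size $O(n^2+dn\log n)=O(d^2\log^2d)$, and we stop.

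\textbf{Case 2.} Otherwise, regard $h\sim\mu$ as a voter who ranks the measures $\nu$ of mass $2$ by $|B_\nu(h)|$, preferring smaller values. There are finitely many functions $h\mapsto|B_\nu(h)|$, so it suffices to keep finitely many candidates. Lemma~\ref{lem:committee} gives $\nu_1,\ldots,\nu_M$ such that every $\nu'$ of mass $2$ satisfies
\[
    \Prob\big[|B_{\nu'}(h)|<\min_j|B_{\nu_j}(h)|\big]\leq1/16.
\]
Let $\bar\nu=\sum_j\nu_j/(2M)$, and call a pair $(h,h')$ \emph{far} if $\bar\nu(\{h\neq h'\})>\eps/(2M)$.

Fix a probability measure $\nu$, and take a point $x$ at which the condition of Case 1 fails. With probability at least $1/16$, some $j$ satisfies
\[
    |B_\nu(h)|>|B_{\nu+\delta_x}(h)|\geq|B_{\nu_j}(h)|.
\]
On this event choose $h'\in B_\nu(h)\setminus B_{\nu_j}(h)$, so that $(h,h')$ is far. Otherwise let $h'=h$.

Let $\Pi$ be the compact convex set of distributions of pairs $(h,h')$ such that $h\sim\mu$, $h'|_T=h|_T$, and the pair is far with probability at least $1/16$. We have shown that, for every probability measure $\nu$, some member of $\Pi$ has $\mathbb E[\nu(\{h\neq h'\})]\leq\eps$. By the minimax theorem, a single member of $\Pi$ has $\Prob[h(x)\neq h'(x)]\leq\eps$ for every $x$. Fix it.

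A sample of $2M/\eps$ independent points from $\bar\nu$ separates a given far pair with probability at least $1/2$. We can thus add this many points to $T$ and obtain a set $T'$ with $\Prob[h|_{T'}\neq h'|_{T'}]\geq1/32$. Let $\hat h$ equal $h$ or $h'$ according to a fair coin. Its error probability at each point is at most $(i+1)\eps$. Since $\hat h|_T=h|_T$,
\[
    H(\hat h|_{T'})\geq H(h|_T)+H\big(\hat h|_{T'}\,\big|\,h,h'\big)\geq\frac{i+1}{32}.
\]
So $T'$ and the distribution of $\hat h$ satisfy the invariants for round $i+1$.

If Case 2 occurred $n$ times, the Sauer--Shelah lemma would give $n/32\leq d\log_2(16Mn^2+1)$. This is false when $C$ is large enough, so Case 1 occurs.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}[Sauer--Shelah lemma \cite{Sau72}]
A class of VC dimension at most $d$ realizes at most $\sum_{i\leq d}\binom ni$ patterns on $n$ points. This is at most $(n+1)^d$, and at most $(en/d)^d$ when $n\geq d\geq1$.
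\end{lemma}

\begin{lemma}[$\eps$-nets \cite{HW87}]
\label{lem:net}
For a set system of VC dimension at most $d$ on a finite set, a probability measure $\nu$, and $\eps\in(0,1/2]$, there is a set of $O((d/\eps)\log(d/\eps))$ points that meets every member of measure greater than $\eps$.
\end{lemma}

\begin{lemma}[Undominated committees {\cite[Theorem 2]{CLR25}}, following \cite{JMW20}]
\label{lem:committee}
Suppose that finitely many voters rank finitely many candidates. For every $M\geq1$, there is a committee of at most $M$ candidates such that, for every candidate, at most a $10/M$ fraction of the voters strictly prefer it to all members of the committee.
\end{lemma}

We apply Lemma~\ref{lem:committee} with ties broken arbitrarily and with a probability distribution on the voters. The weighted version follows by rational approximation, since there are finitely many committees.

\end{document}
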